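# DIFFUSION SAMPLING ON A DEADLINE: SHARP DEPTH AND FEW-ROUND ERROR WITH APPROXIMATE DENOISERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a second-moment bound alone, a Gaussian-smoothed distribution on $\mathbb R^n$ can be sampled in $\widetilde O(\sqrt n)$ *expected* rounds of denoiser queries. We determine, with the leading constant, what is possible when the number of rounds is capped. The sampler makes at most $K$ queries per round to a denoiser with inverse-polynomial mean-square error. Let $T$ be the per-coordinate signal-to-noise ratio of the target and $\varepsilon$ a small total-variation tolerance. When $n$ and $\log K$ are large compared with $\log(n/\varepsilon)+\log\log(e+T)$, the optimal cap is
$$\frac{\operatorname{arsinh}\sqrt{T/\varepsilon}}{\operatorname{arcosh}(K^{1/n})},$$
up to a factor $1\pm o(1)$ and one round. The optimal expected depth is the same expression with $T$ in place of $T/\varepsilon$, and that smaller number suffices as a cap under bounded support. Removing bounded support is therefore free in expectation but costly under a deadline. For caps $D$ well above $\log(e+T)$ and well below $\sqrt{n/\log K}\operatorname{arsinh}\sqrt T$, the minimax KL error is $(1\pm o(1))\,n\operatorname{arsinh}^2(\sqrt T)/(4D)$, and one query per round attains it. The upper bounds cover exact denoisers. The lower bounds use the permitted oracle error.

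## 1 INTRODUCTION

The latency of a diffusion sampler is governed by how many batches of denoiser calls must be made one after another. Anari et al. (2026) reduced this number to $\widetilde O(\sqrt n)$ in expectation for boundedly supported targets. Anonymous (2026) kept that depth, with near-linear work, assuming only a second moment. That theorem concerns expected cost and exact denoisers, places no limit on the batch size, and leaves its logarithmic factors unoptimized.

A second moment allows a small fraction of the data to lie far away. An average running time barely notices that fraction, but an accurate sampler with a deadline must reach it in time. We ask how much this costs, and how large the error must be when the deadline is too short.

Let $x_\star\sim\pi$ have mean zero and a known bound $\mathbb E\|x_\star\|^2\le M_2^2$. The target is $\pi_\delta=\pi*\mathcal N(0,\delta I_n)$. Put
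$$T:=\frac{M_2^2}{n\delta},$$
and rescale so that $M_2^2=n$ and $\delta=1/T$. With $W$ an independent Brownian motion, let
$$Y_t=tx_\star+W_t,\qquad f(t,y)=\mathbb E[x_\star\mid Y_t=y].$$
Then $Y_T/T\sim\pi_\delta$. An oracle $\hat f$ is a fixed measurable function. It is *$\eta$-accurate* if
$$t\,\mathbb E\|\hat f(t,Y_t)-f(t,Y_t)\|^2\le\eta^2\qquad\text{for every }t>0 .$$
By Tweedie's identity, this is the score-error model of Xun & Price (2026) and Kou & Wang (2026).

A sampler has *width* $K$ if each round contains at most $K$ queries. It may query any times and locations, and its computation and randomness are unrestricted. Its guarantee must hold for every admissible $\pi$ and every $\eta$-accurate oracle.

**The three ingredients.** The upper and lower bounds meet because both reduce to the area of a rectangle in the plane of precision and remaining variance.

**I. A pathwise depth certificate.** Each round drafts Gaussian continuations from all earlier denoiser values and advances until the likelihood ratio is nearly $K$. A full round sweeps a rectangle of area about $(\log K)/n$ or more. In hyperbolic coordinates, the number of such rectangles is bounded in terms of the norm of the sample being generated.

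**II. A ladder of staggered lists.** We reveal a Gaussian vector in many levels, so that each level becomes detectable only after the previous one is detectable by a wide margin. Independent Gaussian layers fluctuate too much for this once there are more than about $n^{1/3}$ of them per scale. We instead hide small blocks in lists and halve the lists on staggered schedules. Adjacent levels then share almost all their fluctuations.

**III. A random tree with a certifying oracle.** A ladder defines a random target. Its oracle descends the tree only along branches that display the required margins. Each round then exposes one level, and skipping levels has a probability whose exponent we can compute.

Section 2 states the results and derives them from four propositions. Section 3 discusses earlier work. The propositions are proved after the references.

## 2 ALGORITHM AND PROOF OF THE MAIN THEOREMS

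Define
$$\rho(S):=\frac{\operatorname{arsinh}\sqrt S}{\operatorname{arcosh}(K^{1/n})},\qquad \Lambda:=\log\frac{en\log(e+T)}{\eta},\qquad L:=\log\frac{en(1+T)}{\varepsilon}.$$
Among width-$K$ samplers with total-variation error at most $\varepsilon$, let $\mathsf D_{\max}$ be the least deterministic cap on the number of rounds. Let $\mathsf D_{\rm exp}$ be the infimum of the worst-case expected number of rounds.

**Theorem 2.1 (Main theorem).** *For every $\xi\in(0,1)$ there is $C$ such that the following holds for all $T>0$. If $0<\varepsilon\le1/C$, $0<\eta\le\varepsilon/(C\sqrt L)$ and $\min\{n,\log K\}\ge C\Lambda$, then*
$$(1-\xi)\rho(T/\varepsilon)-1\le\mathsf D_{\max}\le(1+\xi)\rho(T/\varepsilon)+1,$$
$$(1-\xi)\rho(T)-1\le\mathsf D_{\rm exp}\le(1+\xi)\rho(T)+1 .$$
*One sampler attains both upper bounds. For targets supported in the centered ball of radius $M_2$, the cap $(1+\xi)\rho(T)+1$ suffices.*

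When $\log K=o(n)$, we have $\rho(S)\sim\sqrt{n/(2\log K)}\,\operatorname{arsinh}\sqrt S$. For large $T$, exactly one factor of $\log T$ therefore multiplies $\sqrt n$, and a deadline turns it into $\log(T/\varepsilon)$. For small $T$ the separation is polynomial. At $T=\varepsilon=n^{-1/2}$ and large polynomial width, the expected depth has order $n^{1/4}/\sqrt{\log n}$, whereas the cap has order $\sqrt{n/\log n}$.

**Theorem 2.2 (Error under a short deadline).** *For every $\xi\in(0,1)$ there is $C$ such that the following holds. Let $A=\operatorname{arsinh}\sqrt T$, $0<\eta\le1$, $K\ge1$, and let $D$ be an integer with*
$$C\max\{1,A\}\le D\le\frac AC\sqrt{\frac n{\Lambda+\log K}} .$$
*Over width-$K$ samplers using at most $D$ rounds, the minimax value of $D_{\rm KL}(\pi_\delta\,\|\,\mathrm{Law}(X_{\rm out}))$ lies between $(1-\xi)\frac{nA^2}{4D}$ and $(1+\xi)\frac{nA^2}{4D}$. The upper bound needs only one query per round.*

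In this range, parallel queries do not improve even the leading constant of the error.

It suffices to prove both theorems for small $\xi$, with $O(\xi)$ in place of $\xi$. We use a confidence parameter $\lambda=C_1\Lambda$, choosing first $C_1$ large in terms of $\xi$ and then $C$ large in terms of $C_1$.

### 2.1 FROM GAUSSIAN DRAFTS TO THE PARALLEL ALGORITHM

Let $\mathbf Q$ be the Euler chain driven by a clipped version of $\hat f$ on a polynomially fine grid. A *draft* continues the path as though the posterior at some earlier grid time had been an isotropic Gaussian centered at the denoiser value there. It requires no new query. Appendix B gives the exact definitions.

**Algorithm 1: Mixed-anchor speculation (informal).** Starting from a Gaussian initialization, repeat until time $T$:

1. Draw independent continuations from the uniform mixture over all earlier anchors and a grid of variances.
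2. Query the denoiser along all of them in one batch.
3. Stop each continuation when the likelihood ratio of $\mathbf Q$ to the mixture first reaches $Ke^{-2\lambda}$.
4. Select one stopped continuation by rejection sampling and append it.

**Proposition 2.3 (Pathwise depth).** *Under the hypotheses of Theorem 2.1, Algorithm 1 has width $K$ and can be coupled with $(x_\star,Y)$ so that the following holds outside an event of probability $3\xi\varepsilon$. The output is $Y_T/T$, and if $\|x_\star\|^2\le2n/\varepsilon$, the number of rounds is at most*
$$1+(1+6\xi)\,\rho\big(T(\|x_\star\|^2/n+\xi)\big).$$

For short deadlines we use Gaussian steps with no rejection.

**Proposition 2.4 (Few-round sampler).** *If $D\ge A=\operatorname{arsinh}\sqrt T$ and $\eta\le1$, a sampler with $D$ queries has KL error at most $nA^2/(4D)+O(D\log2n)$.*

### 2.2 WHY NO SAMPLER DOES BETTER

Let random variables $U_1,\dots,U_J$ determine a vector $X\in\mathbb R^n$, and let $N_1,\dots,N_J$ be integers exceeding $e^\lambda$. Write $\mu_t(\cdot\mid U_{\le l})$ for the conditional density of $Y_t=tX+W_t$. The *excess* of level $l$ is
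$$e_l:=\log\frac{\mu_t(Y_t\mid U_{\le l})}{N_l\,\mu_t(Y_t\mid U_{<l})}.$$
Fix a gap $B\ge\lambda$ and an integer $s_0\ge1$. Call $(e_1,\dots,e_l)$ *certified* if
$$e_i\ge B\min\{l+1-i,\ s_0\}\qquad\text{for all }i\le l.$$
Every prefix of a certified sequence is certified.

These data form a *ladder* of height $J$, mass $p$ and horizon $T$ if $\mathbb EX=0$, $\mathbb P(X\ne0)=p$, $\mathbb E\|X\|^2\le pn$, $\mathbb E\|X\|^4\le3n^2$, and:

- **(L1)** For each $t\in(0,T]$, with probability at least $1-e^{-\lambda}$, every $l<J$ with $e_{l+1}\ge-\lambda$ has $(e_1,\dots,e_l)$ certified.
- **(L2)** At $t=T$, with probability at least $1-e^{-\lambda}$, either $X=0$ or $(e_1,\dots,e_J)$ is certified.

**Proposition 2.5 (Ladders exist).** *Given $\xi$ and $s_0$, there is $C_2$ with the following property. Let $A=\operatorname{arsinh}\sqrt T$ and $\lambda\ge\log(16J)$. Suppose that*
$$B_0:=n\log\cosh(A/J)\ge C_2\lambda,$$
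*and that $s_0=1$ or $J\ge C_2\max\{1,A\}$. Then for every $p\in(0,1]$ there is a ladder of mass $p$, horizon $T$, height in $[J,2J]$ and gap $(1-\xi)B_0$.*

**Proposition 2.6 (Ladders are hard).** *Take a ladder of height $J$ with $\lambda\ge C_0\log\frac{enJ\log(e+T)}{\xi p\eta}$, where $C_0$ is universal. There are a random law $\pi$, oracle $\hat f$ and set $\mathcal S\subset\mathbb R^n$ with two properties.*

1. *With probability at least $1/2$, $\pi$ has mean zero and second moment at most $pn$, $\hat f$ is $\eta$-accurate, and $\pi_{1/T}(\mathcal S)\ge(1-\xi)p$.*
2. *For any width-$K$ sampler and $D<J$, the probability of stopping within $D$ rounds with output in $\mathcal S$, averaged over the instance, is at most*
$$\min\Big\{3JKe^{-B},\ (2JK)^{D+1}e^{-B[s_0(J-D)-(D+1)s_0^2/2]}\Big\}.\tag{1}$$

In particular, each sampler has a valid instance on which this probability is at most twice (1).

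### 2.3 PROOF OF THE MAIN THEOREMS

*Proof of Theorem 2.1.* The function $\rho$ is concave, and $\rho(cS)\le\sqrt c\,\rho(S)$ for $c\ge1$. By Markov's inequality, $\|x_\star\|^2/n\le1/((1-3\xi)\varepsilon)$ except with probability $(1-3\xi)\varepsilon$. By Proposition 2.3, capping Algorithm 1 at $1+(1+O(\xi))\rho(T/\varepsilon)$ rounds therefore leaves error at most $\varepsilon$. By Jensen's inequality, the capped sampler has expected depth at most
$$1+(1+O(\xi))\rho(T)+2\varepsilon\rho(T/\varepsilon)\le1+(1+O(\xi)+2\sqrt\varepsilon)\rho(T).$$
The bounded-support claim is Proposition 2.3 with $\|x_\star\|^2\le n$.

For the lower bounds, let $p$ be $1$ or $(1+3\xi)\varepsilon$, and put $J=\lfloor(1-3\xi)\rho(T/p)\rfloor$. We may assume $J\ge1$, and we have $\log J=O(\Lambda)$. Convexity of $\log\cosh$ gives
$$n\log\cosh\big(J^{-1}\operatorname{arsinh}\sqrt{T/p}\big)\ge\frac{\log K}{1-3\xi}.$$
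Proposition 2.5 supplies a ladder with $s_0=1$, mass $p$, horizon $T/p$ and gap at least $(1+2\xi)\log K$. Apply Proposition 2.6 and dilate space by $p^{-1/2}$. The second moment becomes at most $n$, the smoothing variance becomes $1/T$, and oracle accuracy is unchanged.

On some valid instance, the sampler reaches $\mathcal S$ in fewer than $J$ rounds with probability at most $12JK^{-2\xi}<\xi\varepsilon$. If $p=(1+3\xi)\varepsilon$, the target gives $\mathcal S$ mass at least $(1+\xi)\varepsilon$, so $\mathsf D_{\max}\ge J$. If $p=1$, an accurate sampler reaches $\mathcal S$ with probability at least $1-\xi-\varepsilon$, so $\mathsf D_{\rm exp}\ge(1-3\xi)J$. ∎

*Proof of Theorem 2.2.* Proposition 2.4 gives the upper bound. For the lower bound take $p=1$, $s_0=\lceil1/\xi\rceil$ and $J=s_0(D+1)+D$. The hypotheses on $D$ allow Proposition 2.5, which gives a gap $B\ge(1-O(\xi))nA^2/(2J^2)$. The exponent in the second term of (1) then has magnitude at least
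$$B(D+1)s_0^2/2\ge(1-O(\xi))\,nA^2/(4D).$$
The logarithm of its prefactor is $O(D(\Lambda+\log K))\le\xi nA^2/D$. Conclude with
$$D_{\rm KL}(\pi_\delta\|q)\ge\pi_\delta(\mathcal S)\log\frac1{q(\mathcal S)}-\log2 .\qquad∎$$

## 3 RELATED WORK

**Parallel upper bounds.** Algorithm 1 belongs to the draft-and-verify line of Hu et al. (2025), Anari et al. (2026) and Anonymous (2026). Comparing the true path with an implementable path law follows the last of these. The cost $e^{\rm KL}$ of correcting a proposal is familiar from importance sampling (Chatterjee & Diaconis, 2018). Our running-maximum argument is a pathwise substitute for the single-crossing property of Guo et al. (2011).

**Oracle lower bounds.** Xun & Price (2026) prove that $\widetilde\Omega(\sqrt n)$ approximate-score queries are necessary, using random codebooks that are either too sparse to hit or too dense to detect. Chen et al. (2026) and Wang & Zhang (2026) match this exponent and determine its tradeoff with score error. These lower bounds count queries rather than rounds.

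The closest round lower bound is that of Kou & Wang (2026). They prove $\widetilde\Omega(n^{1/3})$ for near-isotropic Gaussian mixtures, and $\Omega(n)$ for unsmoothed boxes with exponentially large anisotropy. Their oracle gates later blocks on tests of earlier ones, following the successive-exposure method of Karp et al. (1988) and Anari et al. (2024). Our oracle uses the same principle, together with the sparse–dense dichotomy of Xun & Price.

**Table 1:** Round complexity for smoothed targets. The last two rows hold up to a factor $1\pm\xi$ and one round, under the hypotheses of Theorem 2.1.

| Result | Oracle | Rounds |
|---|---|---|
| Anonymous (2026), expected | exact | $O(\sqrt nL^4)$ |
| Kou & Wang (2026), capped, polynomial width | $L^2$ | $\widetilde\Omega(n^{1/3})$ |
| This work, expected, both directions | $L^2$ | $\rho(T)$ |
| This work, capped, both directions | $L^2$ | $\rho(T/\varepsilon)$ |

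**Few-step sampling.** The discretization error in Benton et al. (2024) has order $n/D$ times a squared logarithm. Theorem 2.2 shows that, in its range and for large $T$, both $n/D$ and a factor $\log^2T$ are necessary for every algorithm. Matching the step variance to the denoising error, as our few-round sampler does, goes back to Bao et al. (2022).

**Information theory.** The Gaussian layers form a superposition code (Cover, 1972). The accuracy proof for our oracle adapts the truncation argument for soft covering (Han & Verdú, 1993).

## 4 LIMITATIONS AND CONCLUSION

The lower bounds use oracle error, although $\eta$ may be as small as a fixed negative power of $K$. They do not cover a sampler that is promised exact answers. The upper bound of Theorem 2.1 uses batches of size at least polynomial in $n/\varepsilon$, so it does not retain near-linear work. Computation between queries is not charged.

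Within this model, the dependence of depth on dimension, width, smoothing and accuracy is determined to leading order. Under a deadline, a second-moment bound $M_2^2$ costs as much as a support radius of $M_2/\sqrt\varepsilon$.

## A PRELIMINARIES

### A.1 LOCALIZATION IDENTITIES

Let $m(t)=\mathbb E\|x_\star-f(t,Y_t)\|^2$. The process $Y$ is Markov, $m$ is nonincreasing, and
$$m(t)\le\frac n{1+t},\qquad D_{\rm KL}(\mathrm{Law}(Y_t)\,\|\,\mathcal N(0,tI))\le\frac{tn}2,\tag{2}$$
$$\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(Y_{t+a}-Y_t\mid Y_t)\,\big\|\,\mathcal N(af(t,Y_t),aI)\big)\le\frac a2\big(m(t)-m(t+a)\big),\tag{3}$$
$$I(x_\star;Y_{t+a}\mid Y_t)=\frac12\int_t^{t+a}m(s)\,ds.\tag{4}$$
Identity (4) is the I–MMSE formula of Guo et al. (2005). The standard bounds (2) and (3) are collected in Anonymous (2026, Lemmas C.1–C.3).

We also use $\min\{s,s^2\}/3\le\log\cosh s\le s^2/2$ for $s\ge0$. Throughout, $G$ denotes a standard Gaussian vector.

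### A.2 HYPERBOLIC COORDINATES

For $A>0$ and $\theta,\phi\in[0,A]$, define
$$t(\theta)=\frac{\sinh A\,\sinh\theta}{\cosh(A-\theta)},\qquad w(\phi)=\frac{\sinh(A-\phi)}{\sinh A\,\cosh\phi}.$$
The precision $t$ increases from $0$ to $\sinh^2A$, and the variance $w$ decreases from $1$ to $0$. The product-to-sum formulas give
$$\Phi(\theta,\phi):=\log\big(1+t(\theta)w(\phi)\big)=\log\frac{\cosh A\,\cosh(\theta-\phi)}{\cosh(A-\theta)\cosh\phi}.$$
Consequently
$$\partial_\theta\Phi=\tanh(\theta-\phi)+\tanh(A-\theta),\qquad-\partial_\phi\Phi=\tanh(\theta-\phi)+\tanh\phi.\tag{5}$$

**Lemma A.1 (Rectangle inequality).** *If $\theta\le\theta'$, $\phi\le\phi'$ and $s=(\theta'-\theta+\phi'-\phi)/2$, then*
$$\Phi(\theta',\phi)-\Phi(\theta,\phi)-\Phi(\theta',\phi')+\Phi(\theta,\phi')\le2\log\cosh s.$$

*Proof.* With $c=\cosh(\theta+\theta'-\phi-\phi')\ge1$, the exponential of the left side is
$$\frac{c+\cosh2s}{c+\cosh(\theta'-\theta-\phi'+\phi)}\le\frac{1+\cosh2s}2=\cosh^2s.\qquad∎$$

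## B THE PARALLEL SAMPLER

This section proves Proposition 2.3. Every union bound is over $e^{O(\Lambda)}$ events, with an implied constant independent of $C_1$.

### B.1 THE TARGET CHAIN

Set $t_0=(\xi\varepsilon)^2/n$. If $T\le t_0$, a Gaussian output suffices by (2). Otherwise take a geometric grid $t_0<\dots<t_N=T$ with
$$a_l:=t_{l+1}-t_l\le\bar a\,t_l,\qquad\bar a=\eta^2/(256n^2),\qquad N=e^{O(\Lambda)}.$$
Then $\sum_la_l/t_l\le8L$. Write $Y_l$ for the state at $t_l$. Let $\Pi_l$ be projection onto the ball of radius $2\sqrt{n/t_l}$ about $Y_l/t_l$, and put $F_l=\Pi_l\hat f(t_l,Y_l)$.

Let $\mathbf P$ be the true path law on the grid, and let $\mathbf Q$ be the law of
$$Y_0\sim\mathcal N(0,t_0I),\qquad Y_{l+1}=Y_l+a_lF_l+\sqrt{a_l}\,G_l.$$
Distance to a ball is convex, so under $\mathbf P$,
$$t_l\,\mathbb E\|F_l-f(t_l,Y_l)\|^2\le2\eta^2+2\mathbb E(\|G\|-2\sqrt n)_+^2\le3\eta^2.$$
Replacing $f$ by $F_l$ in (3) adds exactly $\frac{a_l}2\mathbb E\|F_l-f\|^2$ to the left side. The chain rule, (2) and summation by parts give
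$$D_{\rm KL}(\mathbf P\|\mathbf Q)\le\tfrac12(\xi\varepsilon)^2+\tfrac12\bar an(1+8L)+12\eta^2L.$$
Hence $d_{\rm TV}(\mathbf P,\mathbf Q)\le\xi\varepsilon$.

### B.2 DRAFTS AND REJECTION

Add an anchor $-1$ with $t_{-1}=0$ and $Y_{-1}=F_{-1}=0$. With $M=\lceil8nL\rceil$, the variance grids are
$$\mathcal V_{-1}=\{\xi k:1\le k\le\lceil2/(\xi\varepsilon)\rceil\},\qquad\mathcal V_j=\{k/(Mt_j):1\le k\le M\}\quad(j\ge0).$$
The draft $(j,v)$, for $v\in\mathcal V_j$, is the Euler chain with drift
$$b_l=\Pi_l\,\frac{F_j/v+Y_l-Y_j}{1/v+t_l-t_j}.$$

A round starting at index $i$ draws $K'=\lfloor K/N\rfloor$ continuations from the uniform mixture $\nu$ of the drafts with $j<i$. The values $F_j$ that these drafts need are already known. One batch evaluates the oracle along all the continuations.

Put $\beta=\log K-2\lambda$. Stop each continuation at the first index where the likelihood ratio $R=d\mathbf Q/d\nu$ of its initial segment reaches $e^\beta$, or at $N$. Accept it with probability $\min\{1,Re^{-\beta-1}\}$, and append the first accepted segment. If none is accepted, halt with an arbitrary output. On reaching index $N$, output $Y_N/T$.

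We have $\|F_l-b_l\|\le4\sqrt{n/t_l}$. When the innovation of $\mathbf Q$ satisfies $\|G_l\|\le2\sqrt n$, the one-step log-likelihood ratio against any draft is therefore at most $8\bar an+8n\sqrt{\bar a}<1$. The same holds against $\nu$, whose conditional step density is an average of draft densities. So $R\le e^{\beta+1}$ on stopped segments with such innovations.

Each trial is accepted with probability at most $e^{-\beta-1}$. On those segments, the selected segment thus has density at least
$$1-\exp(-K'e^{-\beta-1})\ge1-\exp(-e^\lambda)$$
relative to $\mathbf Q$. The complete path is therefore within $N(e^{-n/2}+\exp(-e^\lambda))$ of $\mathbf Q$ in total variation.

The round boundaries are functions of the path. It remains to bound their number under the joint law of $x_\star$ and the true path.

### B.3 COUNTING ROUNDS

Let $v_j$ be the least element of $\mathcal V_j$ with $nv_j\ge\|x_\star-F_j\|^2$, and put $z_j=1/v_j-t_j$. If no such element exists, put $z_j=0$. Assume $\|x_\star\|^2\le2n/\varepsilon$, so that $z_{-1}>0$. For $l\ge0$,
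$$\|x_\star-F_l\|^2\ge\frac n{t_l+z_l}-\frac n{Mt_l}.\tag{6}$$

Before projection, the error of draft $(j,v_j)$ at index $l>j$ is
$$\frac{(x_\star-F_j)/v_j-(W_{t_l}-W_{t_j})}{t_l+z_j},$$
and the Brownian increment is independent of the other term. Projection can only help when $x_\star$ lies in the ball, which fails with probability at most $e^{-n/2}$. Gaussian concentration gives, except with probability $O(e^{-\lambda})$,
$$\|x_\star-b_l\|^2\le\big(1+6\sqrt{\lambda/n}\big)\frac n{t_l+z_j}.\tag{7}$$

For a fixed draft and segment, let $R'$ be the likelihood ratio of $\mathbf Q$ to that draft, and let $V=\sum a_l\|F_l-b_l\|^2$. Expanding the Gaussian densities gives
$$\log R'=\sum\frac{a_l}2\big(\|x_\star-b_l\|^2-\|x_\star-F_l\|^2\big)+\sum\langle F_l-b_l,W_{t_{l+1}}-W_{t_l}\rangle.\tag{8}$$
By the exponential martingale inequality, the last sum is at most $\xi V/2+\lambda/\xi$ except with probability $e^{-\lambda}$. Under $\mathbf Q$, $\log R'$ equals $V/2$ plus a martingale with predictable variation $V$. The same inequality gives $V\le4\log R'+8\lambda$ except with probability $e^{-\lambda}$.

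Take a union bound over drafts and segments, and transfer the last event to $\mathbf P$ at cost $\xi\varepsilon$. Including the coupling of the sampled path with the true path, the total exceptional probability is below $3\xi\varepsilon$.

Now consider a round from $i$ to $i'$ that reaches the threshold. Let $\bar z_i=\max_{j<i}z_j$, and use the draft $(j,v_j)$ attaining this maximum. Its mixture weight is at least $e^{-\lambda}$, so $\log R'\ge\beta-\lambda$. Since $z_l\le\bar z_{i'}$ throughout the round, (6)–(8) give
$$(1-4\xi)\log K\le\frac n2\int_{t_i}^{t_{i'}}\Big(\frac{1+\gamma}{t+\bar z_i}-\frac1{t+\bar z_{i'}}\Big)dt,\qquad\gamma=O(\sqrt{\lambda/n}).$$
Here $\gamma$ also absorbs the factor $1+\bar a$ between the sum and the integral.

Use hyperbolic coordinates with $A=\operatorname{arsinh}\sqrt{Tv_{-1}}$. Define $\theta_i$ and $\phi_i$ by $t(\theta_i)=v_{-1}t_i$ and $w(\phi_i)=1/(v_{-1}\bar z_i)$. Both sequences are nondecreasing in $[0,A]$. With $s=(\theta_{i'}-\theta_i+\phi_{i'}-\phi_i)/2$, Lemma A.1 and $\partial_\theta\Phi\le2$ yield
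$$(1-4\xi)\log K\le n\log\cosh s+2\gamma ns.$$

Let $s_*=\operatorname{arcosh}(K^{1/n})$. Then
$$2\gamma ns_*=O\big(\sqrt{\lambda/n}+\sqrt{\lambda/\log K}\big)\log K<\xi\log K.$$
Convexity of $\log\cosh$ now forces $s\ge(1-5\xi)s_*$. The values of $s$ sum to at most $A$, and every round but the last reaches the threshold. Since $v_{-1}\le\|x_\star\|^2/n+\xi$, Proposition 2.3 follows. ∎

## C THE FEW-ROUND SAMPLER

We prove Proposition 2.4. Let $\Delta=A/D\le1$ and draw $U$ uniformly from $(0,1)$. Set
$$\theta_0=0,\qquad\theta_i=(i-U)\Delta\ \ (1\le i\le D),\qquad\theta_{D+1}=A,$$
with $t_i=t(\theta_i)$ and $a_i=t_{i+1}-t_i$. Starting from $Y_0=0$, take the steps
$$Y_{i+1}=Y_i+a_i\hat f(t_i,Y_i)+\sqrt{a_i+a_i^2v_i}\;G_i$$
and output $Y_{D+1}/T$. At $i=0$, use drift zero and $v_0=1$. For $i\ge1$, draw $v_i$ uniformly from $\{1,\dots,2n\}/(nt_i)$.

By convexity of KL we may condition on $U$, apply the chain rule, and average. At step $i\ge1$, the mixture costs at most $\log2n$ more than any fixed grid value $v$. Choose the least $v$ with $nv\ge m(t_i)+\eta^2/t_i$. Computing the Gaussian cross-entropy and using (4) bounds the KL of this step by
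$$\frac n2\log(1+a_iv)-\frac12\int_{t_i}^{t_{i+1}}m(t)\,dt.$$
The same bound holds at step $0$ with $v=1$.

For $i\ge1$, replacing $v$ by $m(t_i)/n$ changes the bound by at most $\frac n2\log(1+2a_i/(nt_i))$. The ratio $a_i/t_i$ is $O(1)$ for $i\ge2$ and $O(1/(1-U))$ for $i=1$. These corrections and the mixture costs total $O(D\log2n)$ in expectation.

By (2), we can write $m(t(\theta))/n=w/(1+t(\theta)w)$ with $w=w(\phi(\theta))$ for some $\phi(\theta)\in[0,A]$. Put $h(\theta)=\tanh(\theta-\phi(\theta))$ and $\Delta_i=\theta_{i+1}-\theta_i$. Set $\phi_0=0$ and $\phi_i=\phi(\theta_i)$ for $i\ge1$. By (5), the remaining terms sum to $n/2$ times
$$\sum_{i=0}^D\int_{\theta_i}^{\theta_{i+1}}\big(\tanh(\theta-\phi_i)-h(\theta)\big)d\theta\le\sum_{i=0}^D\frac{\Delta_i^2}2+\sum_{i=1}^D\Delta_ih(\theta_i)-\int_0^Ah.$$
The first sum on the right has mean $D\Delta^2/2-\Delta^2/6$. Since $h(A-u)\ge-u$, the other two terms together have mean
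$$-\int_0^\Delta h(A-u)(1-u/\Delta)\,du\le\Delta^2/6.$$
The total is at most $nD\Delta^2/4=nA^2/(4D)$. ∎

## D CONSTRUCTION OF LADDERS

We prove Proposition 2.5, first for $p=1$. It suffices to obtain the gap $(1-O(\xi))B_0$. Fix a large $J_*=J_*(\xi,s_0)$, and take $C_2$ large in terms of $J_*$.

### D.1 GAUSSIAN LAYERS

Partition $[0,A]$ into intervals. Give $I=[\phi,\phi']$ an independent centered Gaussian layer of variance $w(\phi)-w(\phi')$ per coordinate, and let $X$ be the sum of the layers.

Given the earlier layers, the information that $Y_{t(\theta)}$ carries about one coordinate of layer $I$ is
$$c_I(\theta)=\tfrac12\big(\Phi(\theta,\phi)-\Phi(\theta,\phi')\big).$$
By (5), it is strictly increasing in $\theta$, and
$$0\le c_I(\theta)\le|I|\min\{1,A\},\qquad c_I(\phi')-c_I(\phi)=\log\cosh|I|.\tag{9}$$

Write $c=c_I(\theta)$. The log-likelihood ratio of one true coordinate is $c$ plus half the difference of the squares of two standard Gaussians with correlation $e^{-c}$. For $d$ coordinates it therefore has the law of
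$$dc+\sqrt{1-e^{-2c}}\sum_{i\le d}\zeta_i\zeta_i',\tag{10}$$
with independent standard Gaussians $\zeta_i,\zeta_i'$. This is within $2\sqrt{dcx}+x$ of $dc$ with probability at least $1-2e^{-x}$. Its exponential has mean $e^{2dc}$.

**Short ladders.** Suppose $J<J_*\max\{1,A\}$, so that $s_0=1$. Use $J$ equal intervals $I_l=[\theta_{l-1},\theta_l]$, let $U_l$ be layer $l$, and set
$$N_l=\big\lceil\exp\big(nc_{I_l}(\theta_{l-1})+2\xi B_0\big)\big\rceil.$$
By (9), $nc_{I_l}\le3J_*B_0$. So with probability at least $1-e^{-\lambda}$, all $J$ log-likelihood ratios are within $\xi B_0$ of their means.

On that event, $e_{l+1}\ge-\lambda$ implies $\theta\ge\theta_l$. In turn, $\theta\ge\theta_l$ implies $e_i\ge(1-4\xi)B_0$ for all $i\le l$, by (9). This proves (L1) and (L2).

### D.2 HALVING A LIST

Take a signal and an observation of it with positive likelihoods. Let $r(x)$ be the likelihood of the observation given signal $x$, divided by its marginal density.

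Hide the true signal at a uniform position in a list $\mathcal L_\ell$ with $2^\ell-1$ independent copies. Obtain $\mathcal L_u$ from $\mathcal L_{u+1}$ by bisecting uniformly at random and keeping the half that contains the truth. Define
$$Z_u=2^{-u}\sum_{x\in\mathcal L_u}r(x),\qquad Z_{\ell+1}=1,\qquad\chi_u=\log(Z_u/Z_{u+1})\quad(0\le u\le\ell),$$
and set $\chi_u=0$ for all other $u$. Thus $\chi_u$ is the log-likelihood increment from revealing $\mathcal L_u$.

**Lemma D.1 (Bounded total roughness).** *Suppose $\mathbb E\,r(\text{truth})\le2^\ell$. Then $\mathbb Ee^{|\chi_u|}\le3$ for all $u$, and*
$$\sum_u\mathbb E\big[(\chi_{u-1}-\chi_u)^2e^{|\chi_{u-1}-\chi_u|/12}\big]=O(1),$$
*with a universal constant.*

*Proof.* As $e^{\chi_u}$ is a likelihood ratio, $\mathbb Ee^{-\chi_u}=1$. Also $e^{\chi_u}\le2$ for $u<\ell$, and $\mathbb Ee^{\chi_\ell}\le2$ by hypothesis. This proves the first claim.

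Let $q_u$ be the posterior weight of the truth in $\mathcal L_u$. It increases as the list shrinks. Conditional on the truth, the list and the observation, a bisection at least halves the mean of the odds $o=1/q-1$.

While $q\le1/2$, Jensen's inequality shows that a bisection raises the mean of $q$ by at least $q/3$. Hence $\sum_u\mathbb E[q_u;\,q_u\le1/2]\le3$. Once $q>1/2$, we have $\sqrt{1-q}\le\sqrt o<1$, and the mean of $\sqrt o$ contracts by $2^{-1/2}$ per step. Therefore
$$\sum_u\mathbb E\big[q_u\sqrt{1-q_u}\big]\le7.\tag{11}$$

Let $\psi(x)=x^2e^{|x|/4}$, and note that $\psi(x+y)=O(\psi(x)+y^2)$ for $|y|\le1$. We claim that for $0\le u<\ell$ and $q=q_{u+1}$,
$$\mathbb E\,\psi(\chi_u-q\log2)=O\big(\mathbb E[q\sqrt{1-q}]\big).\tag{12}$$
Condition on the observation and on $\mathcal L_{u+1}$, with posterior weights $(p_x)$. The truth has law $(p_x)$ and is independent of the bisection. A half of mass $\vartheta$ is kept with probability $\vartheta$, and then $\chi_u=\log2\vartheta$.

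*Case 1: $\max p_x\le1/2$.* Put $\kappa=\sum p_x^2$. Then $\mathbb E[q\sqrt{1-q}]\ge\kappa/\sqrt2$ and $\mathbb Eq^2\le\kappa$. For any bisection,
$$\vartheta\,\psi(\log2\vartheta)+(1-\vartheta)\,\psi(\log2(1-\vartheta))=O((2\vartheta-1)^2).$$
The signs in a uniform bisection are negatively correlated, so $\mathbb E(2\vartheta-1)^2\le\kappa$. This gives (12).

*Case 2: $p^*=\max p_x>1/2$.* Now $\mathbb E[q\sqrt{1-q}]\ge\sqrt{1-p^*}/4$ and $\mathbb E(1-q)^2\le2(1-p^*)$. Moreover,
$$\vartheta\,\psi(\log\vartheta)+(1-\vartheta)\,\psi(\log(1-\vartheta))=O\big(\sqrt{\min\{\vartheta,1-\vartheta\}}\big)=O(\sqrt{1-p^*}).$$
Since $\chi_u-q\log2=\log\vartheta+(1-q)\log2$, (12) follows again.

Finally, for $1\le u<\ell$,
$$\chi_{u-1}-\chi_u=(\chi_{u-1}-q_u\log2)-(\chi_u-q_{u+1}\log2)+(q_u-q_{u+1})\log2.$$
The summand in the lemma is at most nine times the sum of $\psi$ at these three terms. Apply (11), (12) and $\sum|q_u-q_{u+1}|\le1$. The three boundary summands are $O(1)$ by the first claim. ∎

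We will use Bernstein's inequality in the following form. If independent variables satisfy $\sum\mathbb E[D_i^2e^{|D_i|/12}]\le V$, their sum is within $O(\sqrt{Vx}+x)$ of its mean with probability at least $1-2e^{-x}$.

### D.3 STAGGERED LISTS

Now suppose $J\ge J_*\max\{1,A\}$. Use $H=\lceil\max\{1,A\}/\xi\rceil$ layers, with intervals of equal length $\alpha=A/H$. Define
$$\bar c=\alpha\min\{1,A\},\quad\Gamma=\Big\lceil\frac J{(1-3\xi)H}\Big\rceil,\quad\ell=\lfloor\xi\Gamma\rfloor,\quad k=\Big\lceil\frac{3n\bar c}{\Gamma\ell}\Big\rceil,\quad d=\Big\lfloor\frac n{k\Gamma}\Big\rfloor.$$
Here $\alpha^2/\xi\le\bar c\le\min\{\xi,2\alpha^2/\xi\}$, and $\ell$ can be made as large as needed by the choice of $J_*$. Substitution gives
$$k=O(B_0/\xi^2),\qquad k\Gamma d\ge(1-\xi)n,\qquad e^{2d\bar c}\le2^\ell,$$
$$b:=\frac{kd\log\cosh\alpha}\Gamma=(1\pm O(\xi))B_0.$$

Use $k\Gamma d$ coordinates and set the others to zero. Split each layer into $\Gamma$ groups of $k$ blocks, each of dimension $d$. Give every block independent lists as in Section D.2. The observation for a block is the corresponding part of $Y_t$, with earlier layers subtracted. By (9) and (10), Lemma D.1 applies at every $t\le T$.

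**The schedule.** Reveal the layers in order. Within a layer, at step $i=1-\ell,\dots,\Gamma$, each block in group $g$ reveals $\mathcal L_{g-i}$, provided $0\le g-i\le\ell$. The log-likelihood increment $\iota_i$ of this step is the sum of $\chi_{g-i}$ over the blocks, and the blocks are independent.

Call a step *regular* if $1\le i\le\Gamma-\ell$. A regular step contains $k$ copies of every $\chi_u$, so its mean telescopes to $kd\,c_I(\theta)$, independently of $i$. The mean of any step is a conditional mutual information, so it is nonnegative and nondecreasing in $\theta$.

There are at most $4J$ steps in total. By Lemma D.1 and Bernstein's inequality, with probability at least $1-e^{-\lambda}$,
$$|\iota_i-\mathbb E\iota_i|=O(\sqrt{k\ell\lambda}+\lambda)\le\ell b/100\quad\text{for all steps},\tag{13}$$
$$|\iota_{i+1}-\iota_i|=O(\sqrt{k\lambda}+\lambda)\le\xi b\quad\text{for consecutive regular steps}.\tag{14}$$
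The absence of $\ell$ from (14) is the purpose of the staggering.

**The levels.** Each layer contributes the following levels, each with a *position*:

- one level consisting of all steps $i\le\ell$, at position $\ell/2$;
- one level for each step $\ell<i\le\Gamma-2\ell$, at position $i$;
- one level consisting of the remaining steps, at position $\Gamma-\ell$.

Each of the two merged levels contains $2\ell$ steps, of which $\ell$ are regular. The height is $H(\Gamma-3\ell+2)\in[J,2J]$.

For a layer $I=[\phi,\phi']$, put
$$x_I(\theta)=\Gamma\,\frac{c_I(\theta)-c_I(\phi)}{\log\cosh\alpha}.$$
It increases from $0$ to $\Gamma$ as $\theta$ crosses $I$. A regular step has mean $b\,x_I(\theta)$ plus a nonnegative constant. Let $N_l$ be the ceiling of the exponential of level $l$'s mean increment at the time when $x_I$ equals its position. Then $N_l>e^\lambda$.

**Verification.** Define the *lead* of a level as $x_I(\theta)$ minus its position. Up to a rounding error of at most one, the mean excess of a single-step level is $b$ times its lead. For a merged level it has the sign of the lead and at least $\ell b$ times its magnitude. By (13) and (14):

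1. A lead of at least $\ell/4$ gives excess at least $\ell b/8\ge s_0b$.
2. A lead of at most $-\ell/4$ gives excess below $-\lambda$.
3. Consecutive single-step levels satisfy $e_l\ge e_{l+1}+(1-2\xi)b$.

Suppose $e_{l'}\ge-\lambda$ and $l<l'$. By item 2, level $l'$ has lead above $-\ell/4$. There are three cases.

- If both are single-step levels of one layer, item 3 gives $e_l\ge(l'-l)(1-3\xi)b$.
- If they lie in one layer and one is merged, their positions differ by at least $\ell/2$, so item 1 applies to $l$.
- If $l$ lies in an earlier layer, then $\theta$ has passed that layer's interval, because all positions exceed $\ell/4$. So $l$ has lead at least $\ell$, and item 1 applies.

This proves (L1) with gap $(1-3\xi)b$. At $\theta=A$ every lead is at least $\ell$, which proves (L2).

### D.4 REDUCING THE MASS

For $p<1$, build the ladder above with $2\lambda$ in place of $\lambda$, and add to $U_1$ a coin with heads probability $p$. On tails, set $X=0$ and make all later labels constant. Then $e_l=-\log N_l<-\lambda$ for $l\ge2$, so both conditions hold.

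On heads, only $e_1$ changes. By Markov's inequality, the mixture density at $Y_t$ is at most $1+e^{2\lambda}$ times the heads density, except with probability $e^{-2\lambda}$. So $e_1$ falls by at most $2\lambda+1\le\xi B_0$. This proves Proposition 2.5. ∎

## E FROM A LADDER TO A HARD INSTANCE

We prove Proposition 2.6. Its hypothesis lets us absorb any fixed polynomial in $n$, $J$, $\lambda$, $\log(e+T)$ and $1/(\xi p\eta)$ into $e^{\lambda/100}$.

### E.1 THE TREE AND ITS DECODER

Build a random tree of depth $J$. A node at depth $l-1$, whose path has labels $u_{<l}$, receives $N_l$ children with independent labels from $\mathrm{Law}(U_l\mid U_{<l}=u_{<l})$. Let $\mathcal T_l$ be the first $l$ levels. Let $\pi^0$ be the law of $X$ at a uniform leaf.

Given $(t,y)$, every non-root node has an excess, computed from the labels on its path. The *decoder* starts at the root. It repeatedly moves to the first child that keeps the sequence of excesses certified, and stops when there is none. Let $j$ be its final depth, and define
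$$\mathcal S=\{z:\text{the decoder reaches depth }J\text{ at }(T,Tz)\}.$$

A fresh child's likelihood ratio has mean one at every fixed $(t,y)$. Markov's inequality and a union bound give
$$\mathbb P(\text{some fresh child of a given node has excess}\ge x)\le e^{-x}.\tag{15}$$

### E.2 ACCURACY AT ONE TIME

Fix $t\le T$. Draw the tree, a uniform *planted* leaf, and $Y=tX+\sqrt t\,G$. The planted labels have the ladder's law. Since $X=Y/t-G/\sqrt t$, oracle accuracy amounts to approximating $\mathbb E[G\mid Y,\mathcal T_J]$.

Put $g_l=\mathbb E[G\mid Y,\mathcal T_l]$. For a node $v$, let $g(v)$ be the conditional mean of $G$ given $Y$ and the labels leading to $v$, under the ladder's law. Let $\hat g$ be the average of $g(v)$ over the children of the decoder's final node, with weights proportional to $\mu_t(Y\mid v)$. If the final node is a leaf, use its own value. Thus $\hat g$ depends only on $(Y,\mathcal T_\tau)$, where $\tau=\min\{j+1,J\}$ is a stopping time.

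By (15) and (L1), outside an event of probability $\epsilon_0=(J+1)e^{-\lambda}$, the decoder stays on the planted path and the planted excesses satisfy
$$e_l<-\lambda\qquad\text{for all }l\ge j+2.\tag{16}$$
Indeed, the planted sequence $(e_1,\dots,e_{j+1})$ is then uncertified, and so is every extension of it.

Let $E$ be the event that the decoder's final node is planted. By Bayes' rule, $\hat g=\mathbb E[G\mid Y,\mathcal T_\tau,E]$. Therefore
$$\mathbb E[\|\hat g-g_\tau\|;E]=\mathbb E\big\|\mathbb E[(G-g_\tau)\mathbb 1_{E^c}\mid Y,\mathcal T_\tau]\big\|\le\sqrt{n\epsilon_0}.\tag{17}$$

Next we show that deeper levels hardly change the posterior mean. Condition on $(Y,\mathcal T_{l-1})$, and give each depth-$l$ node the weight
$$\omega_v=\frac{\mu_t(Y\mid v)}{N_l\sum_{v'\text{ at depth }l-1}\mu_t(Y\mid v')}.$$
Let $\mathbb E_0$ draw the level-$l$ labels from the tree's prior. The true joint law of these labels and the planted node $v$ has density $\omega_v$ relative to that prior and counting measure. Hence
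$$\mathbb E\big[\|g_l-g_{l-1}\|\,\big|\,Y,\mathcal T_{l-1}\big]=\mathbb E_0\Big\|\sum_v\omega_v\big(g(v)-g_{l-1}\big)\Big\|.$$

Under $\mathbb E_0$ the summands are independent and their sum has mean zero. Split each summand according to whether $\omega_v\le e^{-\lambda}$. Bound the centered sum of the small parts by its standard deviation, and that of the large parts by twice its first absolute moment.

Now average over $\{j+2\le l\}$, an event determined by $(Y,\mathcal T_{l-1})$. The planted node satisfies $\omega_v\le e^{e_l}$ and $\mathbb E\|g(v)-g_{l-1}\|^2\le n$. So (16) gives
$$\mathbb E[\|g_l-g_{l-1}\|;\ j+2\le l]\le\sqrt{ne^{-\lambda}}+2\sqrt{n\epsilon_0}.\tag{18}$$

Let $\Pi$ project onto the centered ball of radius $\varrho=\sqrt n+\sqrt{2\lambda}$. Gaussian concentration gives $\mathbb E\|G-\Pi G\|^2\le2e^{-\lambda}$, and by convexity the same bound holds for any conditional mean of $G$. Combining (17) and (18),
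$$\mathbb E\|\Pi\hat g-g_J\|^2\le4\varrho\,\mathbb E[\|\hat g-g_J\|;E]+8\varrho^2\epsilon_0+4e^{-\lambda}\le e^{-\lambda/3}.\tag{19}$$

### E.3 A CENTERED TARGET AND AN ORACLE AT ALL TIMES

Take a geometric grid from $\min\{T,\eta^2/n\}$ to $T$, with ratio at most $1+e^{-\lambda/8}$ and at most $e^{\lambda/7}$ points. With probability at least $1/2$, the tree has all three of the following properties.

- At every grid time, the error in (19), conditional on the tree, is at most $e^{-\lambda/12}$. This follows from Markov's inequality and a union bound.
- Under $\pi^0$, $\mathbb P(X\ne0,\ Y_T/T\notin\mathcal S)\le e^{-\lambda/2}$. This follows from (L2), (15) and Markov's inequality.
- The mean $\bar x$, the second moment and the nonzero mass of $\pi^0$ are within $e^{-\lambda/3}$ of their expectations. This follows from Chebyshev's inequality, since $\pi^0$ averages $N_1>e^\lambda$ independent subtrees.

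Put $\kappa=e^{-\lambda/4}$ and
$$\pi=(1-\kappa)\pi^0+\kappa\,\delta_{-(1-\kappa)\bar x/\kappa}.$$
This law has mean zero and satisfies $\pi_{1/T}(\mathcal S)\ge(1-\xi)p$. Its second moment is at most $(1-\kappa)pn+2e^{-\lambda/3}\le pn$. We define its oracle in three ranges, writing $z=y/t$.

**Below the grid.** Return zero. The normalized squared error is at most $tn\le\eta^2$.

**Between grid times.** Let $t'$ be the last grid time not exceeding $t$. Return $z-\Pi\hat g/\sqrt{t'}$, with $\hat g$ evaluated at $(t',t'z)$.

The normalized squared error is $t/t'$ times the excess risk of $\Pi\hat g$ as a predictor of $\sqrt{t'}(Z-X)$ from $Z=Y_t/t$. The law of $(X,Z)$ under $(\pi,t)$ is within total variation $\epsilon_1=O(\sqrt n\,e^{-\lambda/8})$ of its law under $(\pi^0,t')$. By Cauchy–Schwarz, the risk of any predictor bounded by $\varrho$ changes by $O(\varrho^2\sqrt{\epsilon_1})$. Under either law, the best such predictor is within $2e^{-\lambda}$ of the Bayes risk. The error is therefore $O(e^{-\lambda/12}+\varrho^2\sqrt{\epsilon_1})\le\eta^2$.

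**Beyond the horizon.** For $t>T$, call $(t,y)$ *live* if
$$\mathbb P\big(z+\sqrt{1/T-1/t}\;G'\in\mathcal S\big)\ge1/2,$$
where $G'$ is a fresh standard Gaussian. Return the exact $f(t,y)$ at live points, and $z-\Pi(\sqrt t\,z)/\sqrt t$ elsewhere.

When $X=0$, the second answer predicts $G$ by $\Pi G$. Moreover,
$$\mathbb P(X\ne0,\text{ not live})\le2\,\mathbb P(X\ne0,\ Y_T/T\notin\mathcal S)\le4\kappa.$$
By conditional Jensen and Cauchy–Schwarz, the normalized squared error is at most $2e^{-\lambda}+O(\varrho^2\sqrt\kappa)\le\eta^2$. This proves the first property of Proposition 2.6.

### E.4 PROGRESS PER ROUND

Fix the sampler's random seed. Run it for $D$ rounds in a modified execution, where every query with $t>T$ receives the non-live answer.

Set $h_0=0$. Let $j_i$ be the largest decoder depth in round $i$, or zero if no query invokes the decoder. Define
$$s_i=(j_i-h_{i-1})_+,\qquad h_i=\min\{J,\ h_{i-1}+1+s_i\}.$$
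Each $h_i$ is a stopping time for the levels of the tree, and $\mathcal T_{h_i}$ determines the first $i$ rounds of answers.

Given $\mathcal T_h$, a fixed query reaches depth $h+s$ only if its last $s$ nodes, read upward, have excesses at least $B,\ B\min\{2,s_0\},\dots,B\min\{s,s_0\}$. Applying (15) level by level bounds this probability by $e^{-B\sigma(s)}$, where
$$\sigma(s)=\sum_{a=1}^s\min\{a,s_0\}\ge s_0s-s_0^2/2.$$
Thus $\mathbb P(s_i\ge s\mid\mathcal T_{h_{i-1}})\le Ke^{-B\sigma(s)}$.

Call a point a *test point* if it is computed from $\mathcal T_{h_D}$ and independent randomness. It lies in $\mathcal S$ with conditional probability at most $e^{-B\sigma(J-h_D)}$.

The real and modified executions agree unless a modified query is live. The indicator that a query is live is at most twice the probability that its Gaussian perturbation, which is a test point, lies in $\mathcal S$. The modified output is also a test point. It therefore suffices to bound the success probability of a test point and multiply by $2DK+1$.

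For the first bound in (1), some $s_i$ is positive with probability at most $DKe^{-B}$. Otherwise $h_D=D<J$, and each test point succeeds with conditional probability at most $e^{-B}$. The total is at most $(3DK+1)e^{-B}\le3JKe^{-B}$.

For the second bound, put $s_{D+1}=J-h_D$, so that $\sum_{i\le D+1}s_i\ge J-D$. Summing over the at most $(J+1)^D$ sequences $(s_1,\dots,s_D)$, a test point succeeds with probability at most
$$\big((J+1)K\big)^D\exp\big(-B[s_0(J-D)-(D+1)s_0^2/2]\big).$$
Multiplying by $2DK+1\le2JK$ gives (1) and completes the proof of Proposition 2.6. ∎
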